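# Simultaneous Policy Optimization Need Not Converge in Zero-Sum Linear Quadratic Games, and Deciding Whether It Does Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simultaneous policy gradient play in infinite-horizon zero-sum linear quadratic (LQ) games. Nested methods are known to solve these games, and experiments have suggested that simultaneous updates with a common stepsize do so as well. We show that such updates can instead exhibit arbitrary dynamics. Given any ratio of stepsizes, including one, and any Lipschitz flow with a trapping cube, we construct a game with a *one-dimensional state* in which gradient play and natural gradient play track that flow forever. Every iterate is stabilizing, and the maximizer starts from the zero policy. The Nash equilibrium (NE) is never approached, although it is the only stationary point and is locally exponentially stable. The behavior persists under perturbations of the game and of the initial policies, and under alternating, optimistic and extragradient updates. We also prove that deciding whether either method converges to the NE is PSPACE-hard.

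## 1 Introduction

Policy optimization (PO) by self-play underlies many successes of reinforcement learning in competitive problems. Zero-sum LQ games are the standard benchmark for understanding it with continuous states and actions. Zhang, Yang and Başar (2019) showed that these games have a benign landscape: the objective is nonconvex-nonconcave, but under mild conditions its stationary points are Nash equilibria. They used this property to analyze *nested* methods, in which the minimizer fully re-optimizes after every step of the maximizer.

Self-play in practice has no such inner loop. The same authors therefore also tested gradient-descent-ascent (GDA) with a common stepsize, and alternating-gradient (AG) methods with a fixed number of inner steps. Both converged in their experiments, and a theory for them was left open. The usual obstructions are absent here, since there is no spurious stationary point and the equilibrium attracts nearby iterates. It is thus natural to expect that, with small steps, the only way to fail is to lose closed-loop stability.

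We show that this expectation is false, and that no polynomial-time test separates the convergent instances from the others unless P = PSPACE.

The mechanism comes from the opposite signs of the two players. When the state is scalar, the gain of each input is a low-pass filter of one common signal. The cost depends on these filters through two weighted sums, with positive weights for the minimizer and negative weights for the maximizer. A *signed* sum of the values of an analytic function at real points can reproduce its value at a complex point. Many overdamped learners can therefore act together as lightly damped oscillators. The policy gradient couples the oscillators when their frequencies resonate, and by choosing the frequencies we can wire them into any dynamical system.

**Related Work.** Building on the theory for the linear quadratic regulator (Fazel et al., 2018), the analysis of nested methods has been made projection-free (Bu et al., 2019) and, for finite horizons, model-free (Zhang et al., 2021; Wu et al., 2023). Zhang et al. (2020) showed that alternating updates can destabilize the system. A recent preprint (arXiv:2612.45609) studies convergence and divergence of a different single-loop recursion, driven by an iteratively updated value matrix. In our examples the gradients may be exact, the steps may be arbitrarily small, and stability is never lost.

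In *general-sum* LQ games, Mazumdar et al. (2019) found equilibria that repel gradient play, and limit cycles have been observed numerically (see also arXiv:2612.18251). That local mechanism is not available in our games. For minimax problems, Hsieh et al. (2021) exhibited spurious attractors shared by many first-order methods. Mourrat (2026) and Ha (2026) constructed objectives satisfying Polyak–Łojasiewicz conditions on which GDA cycles. These objectives are designed freely and are not LQ costs.

Andrade et al. (2021) proved that replicator dynamics in general-sum matrix games can approximate arbitrary dynamical systems. PSPACE-hardness is known for online gradient descent (Chatziafratis et al., 2019) and for limit cycles (Papadimitriou and Vishnoi, 2016). Besides classical interpolation and averaging, our proof borrows three ideas: embedding dynamics in population models (Smale, 1976; Kozlov and Vakulenko, 2013), choosing resonant frequencies to obtain a prescribed reduced system (Colliander et al., 2010), and simulating a machine with two clocked registers (Branicky, 1995).

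**Contribution.** We prove that i) simultaneous gradient and natural gradient play in zero-sum LQ games can robustly track arbitrary flows for all time, and ii) predicting their convergence is PSPACE-hard. We know of no earlier proof that small-step policy gradient play can remain bounded and stabilizing in such a game without converging.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, and $\mathrm i=\sqrt{-1}$. Inequalities between symmetric matrices refer to the semidefinite order.

## 2 Background

The system is $x_{t+1}=Ax_t+Bu_t+Cv_t$, with $x_t\in\mathbb R^d$ and $\mathbb E x_0x_0^\top=\Sigma_0>0$. The players use the policies $u_t=-Kx_t$ and $v_t=-Lx_t$. Player 1 minimizes, and player 2 maximizes,
$$
\mathcal C(K,L)=\mathbb E\sum_{t\ge0}\big(x_t^\top Qx_t+u_t^\top R^uu_t-v_t^\top R^vv_t\big),
$$
where $Q,R^u,R^v>0$. A pair $\theta=(K,L)$ is *stabilizing* if $A_\theta=A-BK-CL$ has spectral radius below one. In that case $\mathcal C=\operatorname{tr}(P\Sigma_0)$, where the value matrix $P$ and the state correlation matrix $\Sigma$ solve
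$$
P=Q+K^\top R^uK-L^\top R^vL+A_\theta^\top PA_\theta,\qquad \Sigma=\Sigma_0+A_\theta\Sigma A_\theta^\top .
$$
With $\mathsf B=[B\ \ C]$ and $\mathsf R=\operatorname{diag}(R^u,-R^v)$, the Riccati equation of the game and its gains are
$$
P^*=Q+A^\top P^*A-A^\top P^*\mathsf B\begin{bmatrix}K^*\\L^*\end{bmatrix},\qquad
\begin{bmatrix}K^*\\L^*\end{bmatrix}=(\mathsf R+\mathsf B^\top P^*\mathsf B)^{-1}\mathsf B^\top P^*A. \tag{2.1}
$$
All our games satisfy the standing assumption of Zhang et al. (2019), under which $(K^*,L^*)$ is the NE.

**Assumption 2.1.** i) Equation (2.1) has a minimal positive definite solution $P^*$, and $R^v-C^\top P^*C>0$; ii) $Q-(L^*)^\top R^vL^*>0$.

From now on, $t$ denotes learning time.

## 3 Policy Gradient and Landscape

The policy gradients are $\nabla_K\mathcal C=2E\Sigma$ and $\nabla_L\mathcal C=2F\Sigma$ (Zhang et al., 2019, §3), where
$$
E=R^uK-B^\top PA_\theta,\qquad F=-R^vL-C^\top PA_\theta .
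$$

Fix $\alpha,\beta>0$, the relative stepsizes of the two players. A *scalar game* has $d=1$, $A=0$, $\Sigma_0=1$, $Q=q$, and diagonal $R^u,R^v$. It is specified by finitely many *rates* $\lambda_i\in[1,2]$ and *weights* $s_i\neq0$, $i\ge1$, with
$$
q\textstyle\sum_i|s_i|\le 1/8 .
$$
Each index $i$ labels one input. We express its gain $\theta_i$ through a normalized coordinate $y_i$.

- If $s_i>0$, the input belongs to player 1, with $R^u_{ii}=\lambda_i/\alpha$, $B_i=(s_iR^u_{ii})^{1/2}$ and $\theta_i=B_iy_i/R^u_{ii}$.
- If $s_i<0$, it belongs to player 2, with $R^v_{ii}=\lambda_i/\beta$, $C_i=(|s_i|R^v_{ii})^{1/2}$ and $\theta_i=-C_iy_i/R^v_{ii}$.
- Player 1 has one further input, with $R^u_{00}=1/\alpha$, $B_0=0$ and $\theta_0=\sqrt\alpha\,y_0$.

Define $\sigma_1=\sum_{i\ge1}s_iy_i$ and $\sigma_2=\sum_{i\ge1}s_iy_i^2$.

**Lemma 3.1** (Policy Gradient Expression). *In a scalar game, $A_\theta=-\sigma_1$. If $|\sigma_1|<1$, then $\Sigma=(1-\sigma_1^2)^{-1}$ and $P=(q+y_0^2+\sigma_2)\Sigma$. The equations $\dot K=-\alpha E$, $\dot L=\beta F$ become*
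$$
\dot y_0=-y_0,\qquad \dot y_i=\lambda_i(r-y_i),\qquad r:=-\frac{\sigma_1\,(q+y_0^2+\sigma_2)}{1-\sigma_1^2}. \tag{3.1}
$$

**Lemma 3.2** (Benign Landscape). *Every scalar game satisfies Assumption 2.1, with $P^*=q$ and $(K^*,L^*)=0$. The NE is the only stabilizing stationary point. On the neighborhood of the NE where $|P|\sum_i|s_i|\le1/4$,*
$$
K^\top E-L^\top F\ge\tfrac34\big(K^\top R^uK+L^\top R^vL\big). \tag{3.2}
$$

Both lemmas are proved in §A. By (3.2), $\|K\|^2/\alpha+\|L\|^2/\beta$ is a local Lyapunov function, so the NE is locally exponentially stable under gradient play.

## 4 Policy Optimization Algorithms

The gradient and natural gradient fields are
$$
X^{PG}(\theta)=(-\alpha E\Sigma,\ \beta F\Sigma),\qquad X^{NG}(\theta)=(-\alpha E,\ \beta F).
$$
With $X$ denoting either field, we consider the updates
$$
\begin{aligned}
&\textbf{GDA:}&&\theta^{k+1}=\theta^k+\eta X(\theta^k),\\
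&\textbf{Optimistic:}&&\theta^{k+1}=\theta^k+\eta\big[2X(\theta^k)-X(\theta^{k-1})\big],\quad\theta^{-1}=\theta^0,\\
&\textbf{Extragradient:}&&\theta^{k+1}=\theta^k+\eta X\big(\theta^k+\eta X(\theta^k)\big).
\end{aligned}
$$
In one round of **AG**, player 1 takes $\mathcal T$ steps of size $\eta/\mathcal T$ along its component of $X$, and then player 2 takes one step of size $\eta$. The gradient and natural gradient methods tested by Zhang et al. (2019, Algorithms 4 and 5) are AG with $\alpha=\mathcal T\beta$ and GDA with $\alpha=\beta$.

We treat all of these together. A *$\delta$-run* of $X$ is an absolutely continuous curve of stabilizing pairs, defined on an interval starting at $0$, with $\|\dot\theta-X(\theta)\|\le\delta$ almost everywhere.

**Lemma 4.1** (Iterates Form Runs). *Suppose every $\delta$-run from $\theta^0$ stays in a compact set $\mathcal K$ of stabilizing pairs. For each method above and all small $\eta$, the iterates exist for all $k$, and the polygon with $\theta(k\eta)=\theta^k$ is a $\delta$-run. This remains true if the method is applied to any sufficiently close game.*

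*Proof.* If the polygon is a $\delta$-run up to time $k\eta$, then $\theta^k\in\mathcal K$. The next step evaluates the field only within distance $O(\eta)$ of $\theta^k$. The field is smooth near $\mathcal K$, jointly in $\theta$ and the game data. The velocity on the next segment is therefore within $\delta$ of $X(\theta(t))$, and the claim follows by induction. ∎

## 5 Non-Convergence Results

Let $V$ be a Lipschitz vector field on $\mathbb R^n$ with flow $\Phi_\tau$. We say that $V$ *traps* the cube $[1,2]^n$ if, for each $j$, $V_j>0$ on the face $\xi_j=1$ and $V_j<0$ on the face $\xi_j=2$. Any compact piece of a Lipschitz system can be placed in this setting, by rescaling it and modifying the field outside it.

**Theorem 5.1** (Arbitrary Dynamics). *Let $\alpha,\beta>0$ and $\varepsilon\in(0,1/2)$, and let $V$ trap $[1,2]^n$. There exist*

- *a scalar game with $I\le\alpha R^u\le(1+\varepsilon)I$ and $I\le\beta R^v\le(1+\varepsilon)I$,*
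- *a homogeneous quartic polynomial map $\Psi$ from policy pairs to $\mathbb R^n$,*
- *a continuous family of gains $K_0(\xi)$, $\xi\in[1,2]^n$, and constants $\delta,t_0,T>0$,*

*such that every $\delta$-run of $X^{PG}$ or $X^{NG}$ that starts within $\delta$ of $(K_0(\xi),0)$ has the following properties.*

*i) It stays in a fixed compact set on which $|A-BK-CL|\le\varepsilon$.*

*ii) It tracks $V$ forever. That is, $\|\Psi(\theta(t_0))-\xi\|_\infty\le\varepsilon$, and*
$$
\big\|\Psi(\theta(t+\tau T))-\Phi_\tau\big(\Psi(\theta(t))\big)\big\|_\infty\le\varepsilon\qquad\text{for all }t\ge t_0,\ \tau\in[0,1].
$$

*iii) For all $t\ge t_0$, $\Psi(\theta(t))\in[1-\varepsilon,2+\varepsilon]^n$. Since $\Psi(K^*,L^*)=0$, the run keeps a fixed distance from the NE.*

In the sense of ii), the players can circle a limit cycle, wander on a strange attractor, or settle into any of arbitrarily many regimes. The closed loop stays nearly deadbeat throughout. When $\alpha=\beta=1$, both control weights are arbitrarily close to the identity.

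**Corollary 5.2** (Robust Failure). *For every ratio $\alpha/\beta$, there are a nonempty open set of games satisfying Assumption 2.1 and an open set of initial pairs, containing a pair with $L_0=0$, on which all methods of §4 fail. For all sufficiently small $\eta$, their iterates are bounded and stabilizing, and $\liminf_k\|\theta^k-(K^*,L^*)\|>0$.*

One might still hope to characterize the instances that converge. The next theorem rules out an efficiently checkable characterization, unless P = PSPACE.

**Theorem 5.3** (Hardness of Predicting Convergence). *For each of $X^{PG}$ and $X^{NG}$, with $\alpha=\beta=1$, the following problem is PSPACE-hard: given a rational game, a rational gain $K_0$ and a rational stepsize $\eta$, decide whether GDA from $(K_0,0)$ converges to the NE. This holds even if $d=1$, $I\le R^u,R^v\le2I$, Assumption 2.1 is satisfied, and all iterates are bounded and stabilizing. It also holds for the flow $\dot\theta=X(\theta)$.*

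## 6 Proofs of Main Results

### 6.1 Auxiliary Lemmas

The first lemma lets real rates imitate complex ones. Let $w(\lambda)=(\lambda-1)/(\lambda+1)$, which maps the open right half-plane onto the unit disk. For $\vartheta\in(0,1/4]$ and an integer $n_0$, define $\mathcal D=\{\lambda:|w(\lambda)|\le1-\vartheta\}$ and
$$
\lambda_i=1+\frac{\vartheta i}{n_0},\qquad \phi_i(\lambda)=\prod_{k\ne i}\frac{w(\lambda)-w(\lambda_k)}{w(\lambda_i)-w(\lambda_k)},\qquad i\in[n_0].
$$

**Lemma 6.1** (Signed Quadrature). *On $\mathcal D$, $|\lambda|/\operatorname{Re}\lambda\le2/\vartheta$. If $f$ is entire and $|w(\mu)|\le1-4\vartheta$, then*
$$
\Big|f(\mu)-\sum_i\phi_i(\mu)f(\lambda_i)\Big|\le\vartheta^{-1}e^{-\vartheta n_0}\sup_{\mathcal D}|f|.
$$

*Proof.* The first claim follows from $|\lambda|/\operatorname{Re}\lambda=|1-w^2|/(1-|w|^2)$. Let $p(z)=\prod_i(z-w(\lambda_i))$. By the residue theorem, the interpolation error equals
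$$
\frac1{2\pi\mathrm i}\oint_{|z|=1-\vartheta}\frac{p(w(\mu))\,f(w^{-1}(z))}{p(z)\,(z-w(\mu))}\,dz ,
$$
which is Hermite's formula. Since $|w(\lambda_i)|\le\vartheta$, we have $|p(w(\mu))/p(z)|\le[(1-3\vartheta)/(1-2\vartheta)]^{n_0}\le e^{-\vartheta n_0}$. Also $|z-w(\mu)|\ge3\vartheta$. ∎

The second lemma replaces a general vector field by a population model. Call $W:[0,4]^n\to\mathbb R^n$ *admissible* if it is continuous and $W_j(N)=-N_j$ whenever $N_j\notin(1/4,3)$. The model has *signals* $N=(N_1,\dots,N_n)$ and finitely many *copies* $N_{jk}$ of each signal:
$$
N_j'=N_j\Big(-1+\sum_k\frac{G_{jk}N_{jk}}{1+\sum_{l\in[n]}D_{jkl}N_l}\Big),\qquad
N_{jk}'=N_{jk}\big(-1+\Lambda N_j-\Lambda N_{jk}\big). \tag{6.1}
$$

**Lemma 6.2** (Population Model). *Let $W$ be admissible and let $\gamma\in(0,1/4]$ be rational. There are rationals $G_{jk}\ne0$, $D_{jkl}\ge0$, $\Lambda>0$ and $\zeta\in(0,\gamma)$ with the following property. Suppose nonnegative $C^1$ functions satisfy (6.1) up to additive errors at most $\gamma_1\le\zeta$, and initially $N_j\le3$ and $|N_{jk}-N_j|\le\zeta$. Then, at all later times, $N_j\le3$, $N_{jk}\le3+\zeta$, and*
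$$
|N_j'-W_j(N)|\le\gamma N_j+\gamma_1\le4\gamma . \tag{6.2}
$$

*Proof.* The function $U_j=(W_j+N_j)/N_j^2$ extends continuously to $[0,4]^n$. The closed span of the functions $(1+D\cdot N)^{-1}$, $D\in[0,\infty)^n$, contains their one-sided derivatives in $D$ of all orders. Evaluating these at $D=0$ gives all monomials. Hence we can choose $G_{jk},D_{jkl}$ with
$$
\Big|U_j-\sum_kG_{jk}\big(1+\textstyle\sum_lD_{jkl}N_l\big)^{-1}\Big|\le\gamma/8 ,
$$
using only the coordinates on which $U_j$ depends. Put $\bar G=1+\max_j\sum_k|G_{jk}|$, $\zeta=\gamma/(4\bar G)$ and $\Lambda=16\bar G/\zeta^2$.

While all variables are at most $4$, the difference $u=N_{jk}-N_j$ satisfies $|u'+\Lambda N_{jk}u|<16\bar G$. If $u=\zeta$, then $N_{jk}\ge\zeta$ and so $u'<0$. Thus $u\le\zeta$ throughout. If $u=-\zeta$ and $N_j\ge2\zeta$, then again $N_{jk}\ge\zeta$ and so $u'>0$.

If $N_j=2\zeta$, then $N_j'\le2\zeta(-1+3\zeta\bar G)+\zeta<0$. Hence, once $N_j$ is at most $2\zeta$, it remains so. In all cases $|u|\le2\zeta$.

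It follows that $|N_j'-W_j|\le N_j(2\zeta\bar G+4\gamma/8)+\gamma_1=\gamma N_j+\gamma_1$. In particular $N_j'<0$ when $N_j=3$, so the variables never reach $4$. ∎

### 6.2 Construction of the Game

Fix a model (6.1) given by Lemma 6.2.

**Modes.** There is one *primary* mode for each variable of (6.1). We denote the set of primary modes by $\mathcal P$, and label them $j$ and $(j,k)$. Each *secondary* mode $e$ has a parent $\pi(e)$, a pump $\ell(e)\in\mathcal P$ and a real gain $g_e$. For each $(j,k)$ we introduce the following secondary modes.

| Mode | Parent | Pump | Gain |
|---|---|---|---|
| $e_{jk}$ | $j$ | $(j,k)$ | $G_{jk}/4$ |
| $e_{jkl}$, whenever $D_{jkl}>0$ | $e_{jk}$ | $l$ | $-4D_{jkl}/G_{jk}$ |
| $e^+_{jk}$ | $(j,k)$ | $j$ | $\Lambda/4$ |
| $e^-_{jk}$ | $(j,k)$ | $(j,k)$ | $-\Lambda/4$ |

Let $\mathcal E$ be the set of all modes.

**Frequencies.** Let $J=(2|\mathcal P|+1)^{12}$. Choose $\omega_l\in[1,1+1/n]$, $l\in\mathcal P$, such that
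$$
\Big|\sum_lv_l\omega_l\Big|\ge\frac1{2nJ}\qquad\text{for all }v\in\mathbb Z^{\mathcal P}\text{ with }0<\|v\|_1\le12. \tag{6.3}
$$
This can be done one frequency at a time on a grid of $J+1$ equally spaced points. There are at most $J$ vectors $v$, and each excludes at most one grid point when its last frequency is chosen. For secondary modes set $\omega_e=\omega_{\pi(e)}+2\omega_{\ell(e)}\in[3,10]$.

**Lemma 6.3** (Resonances). *The frequencies $\omega_e$ are distinct. For $e,e'\in\mathcal E$ and $l\in\mathcal P$, the number $\pm\omega_{e'}\pm2\omega_l-\omega_e$ has modulus at least $1/(2nJ)$, except in the following cases, where it vanishes:*

- *signs $(+,+)$, with $e'=\pi(e)$ and $l=\ell(e)$;*
- *signs $(+,-)$, with $e=\pi(e')$ and $l=\ell(e')$;*
- *signs $(-,+)$, with $e=e'=l$.*

*Proof.* By (6.3), it suffices to compare coefficient vectors in $\mathbb Z^{\mathcal P}$. With $c=(j,k)$ and unit vectors $\mathbf 1_l$, these are
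$$
\mathbf 1_j,\quad \mathbf 1_j+2\mathbf 1_c,\quad \mathbf 1_j+2\mathbf 1_c+2\mathbf 1_l\ \ (l\in[n]),\qquad \mathbf 1_c,\quad \mathbf 1_c+2\mathbf 1_j,\quad 3\mathbf 1_c .
$$
They are distinct and nonnegative. Two of them sum to twice a unit vector only if both equal that unit vector. Two of them can differ by twice a unit vector only if they have the same odd coordinate. Inspection of the list then shows that they are parent and child. ∎

**Constants.** Let $\Gamma\ge10$ bound $|\mathcal E|$, $2nJ$, $\Lambda$, $1/\zeta$ and all $|g_e|^{\pm1}$. We choose three further objects, in this order.

1. An integer $\Delta$ that exceeds a suitable universal polynomial in $\Gamma$.
2. A *launch signal* $a(t)=\sum_{i\in\mathcal L}a_ie^{-\lambda_it}$, with real $a_i$ and rates $\lambda_i\in[1,2]$. Here $\mathcal L$ is a new finite index set. Let $\Gamma'\ge1+|\mathcal L|+\sum|a_i|$, and
$$
\hat a(\omega)=\int_0^\infty e^{-(2+\mathrm i\omega)t}a(t)\,dt=\sum_{i\in\mathcal L}\frac{a_i}{\lambda_i+2+\mathrm i\omega}.
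$$
3. A number $h>0$ such that $1/h$ is the sixth power of an integer and exceeds a suitable universal polynomial in $\Gamma,\Delta,\Gamma'$.

Below, $O(\cdot)$ hides a universal polynomial in $\Gamma$, and $O'(\cdot)$ hides one in $\Gamma,\Delta,\Gamma'$. No constant depends on time.

**Inputs.** Set $(d_e,\kappa_e)=(1/4,1)$ for primary modes and $(d_e,\kappa_e)=(\Delta,\Delta g_e)$ for secondary modes. Define the complex rates and weights
$$
\mu_e=h^2d_e-\mathrm i\omega_e,\qquad c_e=-\kappa_e/\mu_e .
$$
Apply Lemma 6.1 with $\vartheta=h^3$ and $n_0=h^{-4}$. Its hypothesis holds at each $\mu_e$, because $1-|w(\mu)|^2=4\operatorname{Re}\mu/|\mu+1|^2$.

The *core inputs* $i\in[n_0]$ have the rates of that lemma and the weights $s_i=2\operatorname{Re}\sum_ec_e\phi_i(\mu_e)$, each rounded by at most $h^{17}$ to a nonzero number. For every entire $f$ that is real on the real axis, we obtain
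$$
\Big|\sum_{i\in[n_0]}s_if(\lambda_i)-2\operatorname{Re}\sum_{e}c_ef(\mu_e)\Big|\le h^{12}\sup_{\mathcal D}|f|. \tag{6.4}
$$
The *launch inputs* $i\in\mathcal L$ have rates $\lambda_i$ and weights $s_i=\lambda_i$. Finally, let $q=h^{10}/(1+\sum_i|s_i|)$. This defines a scalar game.

The initial pair is
$$
y_0^{\rm in}=h^{1/6},\qquad y_i^{\rm in}=h^{2/3}a_i/\lambda_i\ \ (i\in\mathcal L),\qquad y_i^{\rm in}=0\ \ (i\in[n_0]). \tag{6.5}
$$
Player 2 owns only core inputs, so $L_0=0$. The readout is
$$
\Psi_j(\theta)=\omega_j^2\,\Big|h^{-1}c_j\sum_{i\in[n_0]}\phi_i(\mu_j)y_i\Big|^4,\qquad j\in[n].
$$

### 6.3 Dynamics of the Modes

**Proposition 6.4.** *Let $\xi\in[1,2]^n$, and suppose that*
$$
\big|\omega_l^2|\hat a(\omega_l)|^4-\xi_j\big|\le\zeta/4\quad\text{for }l=j\text{ and }l=(j,k),\qquad |\hat a(\omega_e)|\le1/\Delta\quad\text{for }e\notin\mathcal P. \tag{6.6}
$$
*There are $\delta>0$ and $t_0\le h^{-2}$ such that every $\delta$-run of $X^{NG}$ starting within $\delta$ of (6.5) satisfies $|y_i|\le1$ and $|\sigma_1|\le h^{1/2}$ at all times.*

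*Moreover, for $t\ge t_0$ there are functions $N_l$, $l\in\mathcal P$, of the slow time $\tau=h^2t$ that satisfy the hypotheses of Lemma 6.2 with $\gamma_1=O(1/\Delta)$. They obey $|N_j-\xi_j|\le\zeta/2$ at $t_0$, and*
$$
\Psi_j(\theta)=N_j+O(1/\Delta),\qquad r=h^3\,O\big(1/\Delta+\max_lN_l^{1/2}\big). \tag{6.7}
$$

*Proof.* **Step 1: Analytic continuation in the rate.** Along the run, define
$$
Y(\lambda,t)=\int_0^t\lambda e^{-\lambda(t-t')}r(t')\,dt' .
$$
This function is entire in $\lambda$ and real on the real axis. While $|r|\le1$, Lemma 6.1 gives $\sup_{\mathcal D}|Y|\le2h^{-3}$. By (3.1),
$$
y_0=h^{1/6}e^{-t},\qquad y_i=y_i^{\rm in}e^{-\lambda_it}+Y(\lambda_i,t), \tag{6.8}
$$
up to errors proportional to $\delta$. These errors are uniform in time because $\lambda_i\ge1$.

Fix a game-dependent constant $\Xi$ such that, while $|r|\le1$, these errors are at most $\Xi\delta$, and so are their effects on $\sigma_1$, $\sigma_2$, $y_0^2$ and the sums in $\Psi$. Take any $\delta\le h^{10}/\Xi$.

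Define the envelopes $b_e=h^{-1}c_ee^{-\mathrm i\omega_et}Y(\mu_e,t)$. They start at zero and satisfy exactly
$$
\dot b_e=-h^2d_eb_e-h^{-1}\kappa_ee^{-\mathrm i\omega_et}\,r. \tag{6.9}
$$
Applying (6.4) to $Y$ and to $Y^2$ gives
$$
\begin{aligned}
\sigma_1&=2h\operatorname{Re}\sum_eb_ee^{\mathrm i\omega_et}+\sum_{i\in\mathcal L}s_iy_i+O(h^5),\\
\sigma_2&=2h^2\operatorname{Re}\sum_ec_e^{-1}b_e^2e^{2\mathrm i\omega_et}+\sum_{i\in\mathcal L}s_iy_i^2+O(h^5).
\end{aligned} \tag{6.10}
$$

**Step 2: Launch.** Let $t_1=3\log(1/h)$. Suppose $|r|\le2\Gamma'h$ on an initial part of $[0,t_1]$. There we have $b_e=O'(t_1)$ and $Y(\lambda_i,t)=O'(h)$. Hence
$$
\sigma_1=h^{2/3}a(t)+O'(ht_1),\qquad q+y_0^2+\sigma_2=h^{1/3}e^{-2t}+O'(h^{4/3}),
$$
and therefore
$$
r=-he^{-2t}a(t)+O'(h^{4/3}t_1).
$$
This estimate holds at $t=0$ and strictly improves the assumed bound, so it holds on all of $[0,t_1]$. Substituting it into (6.8) and (6.9), we find at time $t_1$ that
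$$
b_e=\kappa_e\hat a(\omega_e)+O'(h^{1/4}),\qquad |r|<h^{5/4},\qquad |Y(\lambda_i,t_1)|\le h^{5/4}. \tag{6.11}
$$

**Step 3: Averaging.** Consider the largest interval starting at $t_1$ on which
$$
|r|\le h^{5/4},\qquad |b_l|\le2\ \ (l\in\mathcal P),\qquad |b_e|\le\Gamma^8\ \ (e\notin\mathcal P). \tag{6.12}
$$
By (6.6) and (6.11), these inequalities are strict at $t_1$.

On this interval, $y_0=O(h^3)$, and $y_i=O'(h^{5/4})$ for $i\in\mathcal L$. Also $c_l^{-1}=\mathrm i\omega_l-h^2/4$ for primary modes, while $c_e^{-1}=O(1/\Delta)$ for secondary modes. Put $z_l=\mathrm i\omega_lb_l^2$. Then (3.1) and (6.10) give
$$
r=-h^3\big(S\,\Pi+O(1/\Delta)\big),\qquad
S=2\operatorname{Re}\sum_{e\in\mathcal E}b_ee^{\mathrm i\omega_et},\quad 
\Pi=2\operatorname{Re}\sum_{l\in\mathcal P}z_le^{2\mathrm i\omega_lt}. \tag{6.13}
$$
By Lemma 6.3,
$$
e^{-\mathrm i\omega_et}S\,\Pi=\mathcal R_e(b)+\sum_\nu e^{\mathrm i\nu t}\mathcal R_{e,\nu}(b).
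$$
The sum has $O(1)$ terms, each with $|\nu|\ge1/\Gamma$ and a coefficient that is cubic in $(b,\bar b)$. The resonant part is
$$
\mathcal R_e(b)=\sum_{e':\,\pi(e')=e}b_{e'}\bar z_{\ell(e')}+
\begin{cases}\bar b_ez_e,&e\in\mathcal P,\\ b_{\pi(e)}z_{\ell(e)},&e\notin\mathcal P.\end{cases}
$$
We remove the other terms by setting
$$
\tilde b_e=b_e-h^2\kappa_e\sum_\nu\frac{e^{\mathrm i\nu t}}{\mathrm i\nu}\,\mathcal R_{e,\nu}(b).
$$
Let a prime denote $d/d\tau$. We have $\tilde b-b=O(h^2\Delta)$ and $b'=O(\Delta)$. Differentiating the coefficients $\mathcal R_{e,\nu}(b)$, and replacing $b$ by $\tilde b$ in the remaining terms, therefore costs $O(h^2\Delta^2)$. From (6.9) and (6.13) we obtain
$$
\tilde b_l'=-\tfrac14\tilde b_l+\mathcal R_l(\tilde b)+O(1/\Delta),\qquad
\tilde b_e'=\Delta\big(-\tilde b_e+g_e\mathcal R_e(\tilde b)\big)+O(1), \tag{6.14}
$$
for primary $l$ and secondary $e$, respectively.

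**Step 4: Elimination of the secondary modes.** Set $\tilde z_l=\mathrm i\omega_l\tilde b_l^2$ and $N_l=|\tilde z_l|^2=\omega_l^2|\tilde b_l|^4$. For fixed primary envelopes, the equations $b_e=g_e\mathcal R_e$ have the solution
$$
b^\circ_{e_{jk}}=\frac{G_{jk}\,\tilde b_j\tilde z_{jk}}{4\,(1+\sum_lD_{jkl}N_l)},\qquad
b^\circ_{e_{jkl}}=g_{e_{jkl}}b^\circ_{e_{jk}}\tilde z_l,
$$
$$
b^\circ_{e^+_{jk}}=\tfrac\Lambda4\,\tilde b_{jk}\tilde z_j,\qquad
b^\circ_{e^-_{jk}}=-\tfrac\Lambda4\,\tilde b_{jk}\tilde z_{jk}.
$$
These quantities have modulus at most $\Gamma^5$. By (6.14), their $\tau$-derivatives are $O(1)$.

Let $u_e=\tilde b_e-b_e^\circ$ and $\|u\|_*^2=\sum_{e\notin\mathcal P}|u_e|^2/|g_e|$. The only couplings among the $u_e$ are between $e=e_{jk}$ and $e'=e_{jkl}$. Each such pair contributes to $(\|u\|_*^2)'$ the amount
$$
2\Delta\operatorname{Re}\big[\operatorname{sgn}(g_e)\,\bar u_eu_{e'}\overline{\tilde z_l}+\operatorname{sgn}(g_{e'})\,\bar u_{e'}u_e\tilde z_l\big].
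$$
This is zero, because $g_eg_{e'}=-D_{jkl}<0$. Hence $(\|u\|_*^2)'\le-2\Delta\|u\|_*^2+O(1)\|u\|_*$. By (6.6) and (6.11), $\|u\|_*\le2\Gamma^6$ at $\tau_1=h^2t_1$. Thus
$$
\|u\|_*\le2\Gamma^6e^{-\Delta(\tau-\tau_1)}+O(1/\Delta). \tag{6.15}
$$

Define $t_0$ by $h^2t_0=\tau_1+(\log\Delta)/\Delta$. On $[t_1,t_0]$, each $N_l$ changes by $O(\Delta^{-1}\log\Delta)$. So $N_j$ and its copies stay within $\zeta/2$ of $\xi_j$ there.

After $t_0$, we may replace each secondary $\tilde b_e$ by $b_e^\circ$ in the first equation of (6.14), at a cost of $O(1/\Delta)$. For a signal, this yields
$$
\tilde b_j'=\tilde b_j\Big(-\frac14+\mathrm i\omega_j|\tilde b_j|^2+\frac14\sum_k\frac{G_{jk}N_{jk}}{1+\sum_lD_{jkl}N_l}\Big)+O(1/\Delta).
$$
For a copy, the sum is replaced by $\Lambda N_j-\Lambda N_{jk}$. The imaginary term only rotates the phase. Since $N_l=\omega_l^2|\tilde b_l|^4$, we recover (6.1) with additive errors $O(1/\Delta)$.

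**Step 5: Closing the bounds.** Lemma 6.2 gives $N_l<4$, and hence $|b_l|<3/2$. By (6.15), $|b_e|\le2\Gamma^7$ for secondary modes. By (6.13), $r=O(h^3)$. Each bound in (6.12) is thus strictly improved, so (6.12) holds as long as the run is defined.

The bounds on $y_i$ and $\sigma_1$ now follow from (6.8), (6.10) and Step 2. The first part of (6.7) is Lemma 6.1 applied to $Y$, and the second follows from (6.13). ∎

The proposition also covers $X^{PG}=\Sigma X^{NG}$. Since $\Sigma\ge1$, a $\delta$-run of $X^{PG}$ is a $\delta$-run of $X^{NG}$ in the clock $\int_0^t\Sigma\,dt'$. Along such a run, $\Sigma\le1+2h$.

### 6.4 Proof of Theorem 5.1 and Corollary 5.2

Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[1/2,5/2]$ and to $0$ outside $(1/4,3)$. The field
$$
W_j=\chi(N_j)V_j-(1-\chi(N_j))N_j
$$
is admissible, and it agrees with $V$ on $[1/2,5/2]^n$.

Choose $\varepsilon'\le\varepsilon/2$ such that $V$ points strictly into $[1-\varepsilon',2+\varepsilon']^n$. For small $\gamma$, a curve that satisfies (6.2) and starts within $\gamma$ of $[1,2]^n$ never leaves this larger cube. By Grönwall's inequality, we may also assume that it follows $\Phi$ to within $\varepsilon/4$ on every time interval of length at most $2$. Apply Lemma 6.2 with such a $\gamma$.

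For the launch signal, take $2|\mathcal E|$ distinct rates in $[1,1+\varepsilon]$ and impose
$$
\hat a(\pm\omega_l)=(\xi_j/\omega_l^2)^{1/4}\quad\text{for }l=j,\ (j,k),\qquad \hat a(\pm\omega_e)=0\quad\text{for }e\notin\mathcal P .
$$
This linear system has a nonsingular Cauchy matrix. Its solution is real, by conjugation symmetry, and it is continuous in $\xi$. Thus (6.6) holds, and one value of $\Gamma'$ serves all $\xi$. The game, $\Psi$, $\delta$ and $t_0$ are therefore independent of $\xi$, and (6.5) defines $K_0(\xi)$.

Take $T=h^{-2}$. Proposition 6.4 gives i). Together with Lemma 6.2, it gives ii) and iii) for the curve $N$, with at most $\varepsilon/2$ in place of $\varepsilon$. Replacing $N$ by $\Psi(\theta)$ introduces an error $O(1/\Delta)$. For $X^{PG}$, the change of clock shifts the relevant slow-time intervals by at most $2h$. Both effects are negligible for large $\Delta$ and small $h$, and then all rates lie in $[1,1+\varepsilon]$. This proves Theorem 5.1.

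For the corollary, apply the theorem with $n=1$ and $V(\xi)=3/2-\xi$, and use Lemma 4.1. It remains to check Assumption 2.1 for nearby games. When $d=1$, equation (2.1) reads
$$
P^*=Q+\frac{A^2P^*}{1+sP^*},\qquad s=\mathsf B\mathsf R^{-1}\mathsf B^\top .
$$
In our game $A=0$ and $q|s|\le1/8$. A nearby game therefore has exactly one root in $[0,2q]$, and this root is close to $q$. The strict inequalities of Assumption 2.1 persist, and the NE stays close to the origin, where $\Psi$ vanishes. ∎

### 6.5 Proof of Theorem 5.3

**Step 1: A vector field that runs a machine.** Fix a deterministic one-tape machine that decides a PSPACE-complete language in polynomial space. Encode its configurations cell by cell with $p$ bits, so that each new bit depends on a bounded number of old bits. We may assume that halting configurations are fixed, and that one *flag* bit flips upon acceptance and at no other time.

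Represent a bit by $2$ if it has its initial value, and by $1$ otherwise. Extend each coordinate of the one-step map $\mathsf T:\{1,2\}^p\to\{1,2\}^p$ to a continuous function of the same variables, constant within sup-distance $1/4$ of each vertex.

We use $n=2p+2$ signals. They form two registers $N^a,N^b\in\mathbb R^p$ and a clock $Z=1+4(N_1-2)+4\mathrm i(N_2-2)$. Let $H(x)$ be $0$ for $x\le1/4$, $4$ for $x\ge1/2$, and linear in between. Define $V$ by
$$
\begin{aligned}
Z'&=(\mathrm i+1-|Z|)Z,\\
(N^a)'&=H(\operatorname{Im}Z)\,\big(\mathsf T(N^b)-N^a\big),\\
(N^b)'&=H(-\operatorname{Im}Z)\,\big(\mathsf T(N^a)-N^b\big).
\end{aligned}
$$
Let $\gamma=10^{-4}$. Consider a curve that starts within $\gamma$ of $(2,\dots,2)$ and follows $V$ with error at most $4\gamma$ in each derivative. Both $|Z|$ and the angular speed stay within $0.01$ of $1$. Each half-turn lasts at most $4$. During it, one register has gate $0$, and the other has gate $4$ for at least one unit of time.

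Suppose that, at the start of a half-turn, the held register is within $1/10$ of the current configuration, and the other is within $1/5$ of some configuration. The held register drifts by at most $16\gamma$, so its image under $\mathsf T$ remains exactly the next configuration. The other register ends within $\frac65e^{-4}+16\gamma<\frac1{10}$ of that image. By induction, the curve performs one machine step per half-turn forever, and it stays in $[1/2,5/2]^n$.

**Step 2: A shutdown switch.** Let $N_*$ be the flag coordinate of $N^a$, and set
$$
W_j=\chi_jV_j-(1-\chi_j)N_j,\qquad \chi_j=\chi(N_j)\,\psi_j(N_*).
$$
Here $\psi_*$ rises linearly from $0$ to $1$ on $[1.6,1.7]$, and every other $\psi_j$ does so on $[1.4,1.5]$. All are constant elsewhere. The field $W$ is admissible. Consider a curve that satisfies (6.2) and starts within $\gamma$ of $(2,\dots,2)$.

If the machine rejects, then $N_*\ge1.75$ forever. Thus $W=V$ along the curve, and all signals stay at least $1/2$.

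If it accepts, then the target of $N_*$ is $1$ during some half-turn in which $N^a$ is written. Until $N_*$ reaches $1.6$, the other coordinates follow $V$ and $W_*\le0$. Moreover, $W_*\le-1.6$ while the gate equals $4$. Hence $N_*$ reaches $1.6$ within that half-turn. From then on $W_*=-N_*$, so $N_*$ falls below $1.4$ and stays there. Thereafter $W(N)=-N$.

**Step 3: The game has polynomial size.** Each $W_j$ belongs to a fixed finite list of functions of boundedly many coordinates. The data of Lemma 6.2 can therefore be drawn from a fixed finite set. It follows that $\Gamma$ and $\Delta$ are polynomial in $n$.

As the launch signal, take $a(t)=a_*e^{-t}(1-e^{-t/M})^M$. The Beta integral gives
$$
\hat a(\omega)=\frac{a_*\,M!\,M^{-M}}{\prod_{k=0}^M(3+k/M+\mathrm i\omega)} .
$$
The ratio $|\hat a(\omega)/\hat a(1)|$ is at most $(17/25)^{(M+1)/2}$ for $\omega\ge3$. For $\omega\in[1,1+1/n]$, it lies between $(1+1/n)^{-M-1}$ and $1$.

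Choose a rational $a_*$ such that $|\hat a(1)|^4$ is within $\zeta/8$ of $2$, and let $M$ be a sufficiently large multiple of $\log\Delta$. Then (6.6) holds with $\xi=(2,\dots,2)$ for all large $n$, which we ensure by padding the tape. Since $M!\,M^{-M}\ge e^{-M}$, we have $\sum|a_i|\le10(10e)^M$. Hence $\Gamma'$ and $1/h$ are polynomial in $n$.

The game thus has polynomially many inputs, and its weights are computable in polynomial time. We round the core weights so that each $|s_i|\lambda_i$ is the square of a rational. All game data and the initial pair are then rational, with polynomial bit length.

The constant $\Xi$ is at most $2^{\operatorname{poly}(n)}$. So are the size and the Lipschitz constant of $X$ on $\{|y_i|\le2,\ |\sigma_1|\le1/2\}$. Thus, for any sufficiently small $\delta=2^{-\operatorname{poly}(n)}$, the proof of Lemma 4.1 provides an $\eta=2^{-\operatorname{poly}(n)}$ for which GDA is a $\delta$-run. By Proposition 6.4, all iterates are bounded and stabilizing. If the machine rejects, (6.7) keeps them away from the NE.

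**Step 4: Acceptance implies convergence.** Suppose that the machine accepts, and work in the clock of $X^{NG}$. Eventually $W(N)=-N$, so (6.2) gives $\limsup N_j\le2\gamma_1=O(1/\Delta)$. The second equation of (6.1) then gives $\limsup N_{jk}=O(1/\Delta)$. By (6.7),
$$
\varrho:=\limsup_{t\to\infty}|r|/h^3=O(\Delta^{-1/2}).
$$
Equation (6.9) yields $\limsup|b_e|\le|\kappa_e|\varrho/d_e=O(\varrho)$. Likewise, $\limsup|Y(\lambda_i,t)|\le h^3\varrho$ and $\limsup\sup_{\mathcal D}|Y|\le2\varrho$. Applying (6.4) and (6.8) once more, we get
$$
\limsup|\sigma_1|\le O(h\varrho)+\Xi\delta,\qquad
\limsup|q+y_0^2+\sigma_2|\le O(h^2\varrho^2)+3h^{10}=O(h^2/\Delta).
$$
By (3.1) and the choice of $\Delta$, it follows that $h^3\varrho\le\frac12h^2(h\varrho+\Xi\delta)$. Therefore $h\varrho\le\Xi\delta$, and $\limsup|y_i|\le2\Xi\delta$ for every input.

There is a ball about the NE, of radius $2^{-\operatorname{poly}(n)}$, on which $|P|\sum|s_i|\le1/4$ and $\Sigma\le2$. We fix $\delta$ so small that the preceding bound forces the iterates into this ball. Inside it, (3.2) gives $\langle\theta,X(\theta)\rangle\le-\frac34\|\theta\|^2$, and the formulas for $E$ and $F$ give $\|X(\theta)\|\le5\|\theta\|$. For $\eta\le1/50$, therefore,
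$$
\|\theta^{k+1}\|^2\le(1-\eta)\|\theta^k\|^2 .
$$
So GDA converges to the NE exactly when the machine accepts. The exact flow is also a $\delta$-run, and the same argument applies to it. ∎

## 7 Concluding Remarks

A benign landscape does not ensure that self-play converges. In zero-sum LQ games with a scalar state and a unique, locally stable stationary point, simultaneous gradient and natural gradient play can sustain arbitrary dynamics and simulate any polynomial-space computation.

The results have limits. The stepsize ratio is fixed before the game is chosen, so they do not exclude guarantees for ratios adapted to the game. Our games have many inputs and are severely ill-conditioned. The maximizer starts in the set $\{L:Q-L^\top R^vL>0\}$ used by Zhang et al. (2019), but it does not remain there. We also do not require the initial controller to be robustly stabilizing in the sense of Zhang et al. (2020). We do not know whether the same behavior can occur under these stronger safeguards, or under Gauss–Newton updates.

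## References

Andrade, G. P., Frongillo, R. and Piliouras, G. (2021). Learning in matrix games can be arbitrarily complex. *COLT*.

arXiv:2612.18251. On policy gradient dynamics in linear quadratic games.

arXiv:2612.45609. Convergence and divergence of a single-loop policy gradient method for discrete-time $H_\infty$ state-feedback control.

Branicky, M. S. (1995). Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoretical Computer Science*, 138.

Bu, J., Ratliff, L. J. and Mesbahi, M. (2019). Global convergence of policy gradient for sequential zero-sum linear quadratic dynamic games. arXiv:1911.04672.

Chatziafratis, V., Roughgarden, T. and Wang, J. R. (2019). On the computational power of online gradient descent. *COLT*.

Colliander, J., Keel, M., Staffilani, G., Takaoka, H. and Tao, T. (2010). Transfer of energy to high frequencies in the cubic defocusing nonlinear Schrödinger equation. *Inventiones Mathematicae*, 181.

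Fazel, M., Ge, R., Kakade, S. and Mesbahi, M. (2018). Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*.

Ha, J. (2026). Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814.

Hsieh, Y.-P., Mertikopoulos, P. and Cevher, V. (2021). The limits of min-max optimization algorithms: Convergence to spurious non-critical sets. *ICML*.

Kozlov, V. and Vakulenko, S. (2013). On chaos in Lotka–Volterra systems: An analytical approach. *Nonlinearity*, 26.

Mazumdar, E., Ratliff, L. J., Jordan, M. I. and Sastry, S. S. (2019). Policy-gradient algorithms have no guarantees of convergence in linear quadratic games. arXiv:1907.03712.

Mourrat, J.-C. (2026). PL conditions do not guarantee convergence of gradient descent-ascent dynamics. arXiv:2602.16517.

Papadimitriou, C. H. and Vishnoi, N. K. (2016). On the computational complexity of limit cycles in dynamical systems. *ITCS*.

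Smale, S. (1976). On the differential equations of species in competition. *Journal of Mathematical Biology*, 3.

Wu, J., Barakat, A., Fatkhullin, I. and He, N. (2023). Learning zero-sum linear quadratic games with improved sample complexity and last-iterate convergence. arXiv:2309.04272.

Zhang, K., Hu, B. and Başar, T. (2020). On the stability and convergence of robust adversarial reinforcement learning: A case study on linear quadratic systems. *NeurIPS*.

Zhang, K., Yang, Z. and Başar, T. (2019). Policy optimization provably converges to Nash equilibria in zero-sum linear quadratic games. *NeurIPS*; arXiv:1906.00729.

Zhang, K., Zhang, X., Hu, B. and Başar, T. (2021). Derivative-free policy optimization for linear risk-sensitive and robust control design: Implicit regularization and sample complexity. *NeurIPS*.

## A Supplementary Proofs

### A.1 Proof of Lemma 3.1

For either player, input $i\ge1$ contributes $s_iy_i$ to $BK+CL$ and $s_iy_i^2$ to $K^\top R^uK-L^\top R^vL$. Input $0$ contributes $0$ and $y_0^2$, respectively. The formulas for $A_\theta$, $\Sigma$ and $P$ follow, and $PA_\theta=r$.

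The entry of $E$ for an input with $s_i>0$ is $B_i(y_i-r)$. The entry of $F$ for an input with $s_i<0$ is $C_i(y_i-r)$. Also $E_0=\theta_0/\alpha$. Substituting the definitions of the $y_i$ gives (3.1). ∎

### A.2 Proof of Lemma 3.2

Since $A=0$, equation (2.1) gives $P^*=q$ and zero gains, so condition ii) holds. Condition i) is equivalent to $q\sum_{s_i<0}|s_i|<1$, which also holds.

At a stabilizing stationary point, (3.1) gives $y_0=0$ and $y_i=r$ for all $i\ge1$. With $s=\sum_is_i$, we obtain $r(1-s^2r^2)=-sr(q+sr^2)$, that is, $r(1+sq)=0$. Hence $r=0$.

Finally, since $A_\theta=-BK-CL$,
$$
K^\top E-L^\top F=K^\top R^uK+L^\top R^vL+P\big[(BK)^2-(CL)^2\big].
$$
By the Cauchy–Schwarz inequality, $(BK)^2\le K^\top R^uK\sum_i|s_i|$ and $(CL)^2\le L^\top R^vL\sum_i|s_i|$. This proves (3.2). ∎
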